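# The Exact Error of Learning Boolean Formulas for Every Gate Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalmau's dichotomy theorem says that formulas over a finite basis of boolean gates are easy to learn if the basis is conjunctive, disjunctive or linear. For every other basis, they are cryptographically hard to predict under some distribution of examples. We strengthen this theorem in two ways. First, for every basis and every bias $p$, we determine the optimal error of polynomial-time prediction with membership queries under the $p$-biased product distribution. Assuming that factoring Blum integers is hard, this error is $0$, $p/2$, $(1-p)/2$ or $1/2$, and we identify the bases in each case. Under the uniform distribution the possible errors are thus $0$, $1/4$ and $1/2$. For the hard bases, the same values hold unconditionally in the statistical query model. Second, we show that each hard basis remains hard under every distribution on which memorizing examples fails. The algorithms rest on a new Fourier tail bound for $k$-wise intersecting families. For $k\ge3$ it holds up to and including the critical bias $1-1/k$.

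## 1 Introduction

The difficulty of learning a boolean formula depends on the gates from which it is built. For a finite set $F$ of boolean functions, called a *basis*, let $\mathrm{FOR}(F)$ and $\mathrm{CIR}(F)$ be the formulas and the circuits with gates in $F$. Constants are available only if $F$ generates them. Call $F$ *basic* if its non-constant members are all conjunctions of variables, all disjunctions of variables, or all affine modulo 2. Dalmau [8] showed that basic bases are learnable with $n+1$ queries. He also showed that, under cryptographic assumptions, no other basis is polynomially predictable, even with membership queries.

The negative half of that theorem is distribution-free. Its reductions use distributions in which some variables are frozen to serve as constants. It therefore says nothing about a distribution fixed in advance, such as the uniform one. Under such a distribution the hard bases turn out to behave very differently from one another.

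Let $\mu_p$ be the distribution whose bits are independent and equal to 1 with probability $p$. A boolean function is *$k$-intersecting* if any $k$ of its satisfying assignments, repetitions allowed, have a 1 in a common coordinate. Call $F$ *thin at $p$* if there is an integer $k\ge2$ such that all members of $F$ are $k$-intersecting and

$$p\le 1-\frac1k,\qquad (k,p)\ne\left(2,\tfrac12\right). \tag{1}$$

Our main result is that, for a non-basic $F$, the optimal error of polynomial-time prediction under $\mu_p$ is

(a) $p/2$, if $F$ is thin at $p$;

(b) $(1-p)/2$, if the dual of $F$ is thin at $1-p$;

(c) $1/2$, the error of a coin toss, in all other cases.

The upper bounds use random examples only and do not depend on the size of the target. They come within any fixed $\varepsilon$ of the optimum in polynomial time, with an exponent that depends on $\varepsilon$. The lower bounds allow membership queries.

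For example, formulas made of three-input majority gates admit no constant advantage over guessing when $p=1/2$. For every other $p$ they can be predicted with error below $1/4$. The classification also separates all levels of the infinite chains in Post's lattice, since at level $k$ the error jumps at $p=1-1/k$.

Our second result covers arbitrary distributions. Under a given sequence of distributions, $\mathrm{FOR}(F)$ is polynomially predictable with membership queries if and only if $F$ is basic or the distributions are concentrated on polynomially many points.

The main new tool is Lemma 6. It says that the expectation of a product of monotone functions, evaluated at correlated points, changes little when the functions are smoothed. Mossel [21] proved a statement of this kind for arbitrary bounded functions, but it requires that no bit of the coupling be determined by the others. At $p=1-1/k$ the relevant $k$ bits contain exactly one zero, so this requirement fails. For arbitrary functions the conclusion then fails too (see [4] for the inverse theory of such correlations). We show that for monotone functions it suffices to bound the pairwise correlations.

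We finish with the closest earlier work. Kharitonov [18] proved hardness for the complete basis under the uniform distribution and under all non-trivial distributions. Dachman-Soled et al. [7] treated monotone circuits under the uniform distribution, and obtained a nearly optimal rate of convergence of the error to $1/2$. We do not pursue rates, but our lower bounds follow their combination of slice functions and hardness amplification. Ten Cate [6] recently observed that the proof in [8] covers only circuits, and completed it for formulas. He also classified fitting, empirical risk minimization (where the infinite chains also appear) and, under cryptographic assumptions, distribution-free statistical query learning. On the combinatorial side, Frankl and Tokushige [11] proved that a $k$-intersecting function has $\mu_p$-measure at most $p$ when $p\le1-1/k$. This gives a predictor with error $p$, twice the optimum. The case $k=2$ of our tail bound can also be derived by the spectral method of [12]. The related junta approximation theorems of [13, 19] require a density bounded away from the critical one.

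## 2 Learning Preliminaries

We use prediction with membership queries, as in Angluin and Kharitonov [2]. A *predictor* is given the number $n$ of variables and a bound $s$ on the size of the target. It may draw labelled random examples and ask membership queries. It then receives a fresh random point and guesses its label without further queries. Its *error* is the overall probability of a wrong guess.

Biases are rational numbers in $(0,1)$.

**Definition 1** *$\mathrm{err}(F,p)$ is the infimum of the numbers $e$ for which some predictor, running in time polynomial in $n$ and $s$, has error at most $e$ under $\mu_p$ on every target in $\mathrm{FOR}(F)$.*

A *statistical query* [17] about a target $f$ is a function $\psi(x,b)\in[0,1]$. It is answered by $\mathbb E\,\psi(x,f(x))$ up to a stated tolerance. We define $\mathrm{err}_{\mathrm{SQ}}(F,p)$ as above, but for predictors whose only access to $f$ is through polynomially many statistical queries of inverse polynomial tolerance. Their running time is unrestricted, and they must succeed for all legal answers.

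Let $\mathcal D=(\mathcal D_n)$ be any sequence of distributions on $\{0,1\}^n$. A class is *polynomially predictable under $\mathcal D$* if a predictor, given also an integer $a\geq1$, reaches error $1/a$ in time polynomial in $n,s,a$. We call $\mathcal D$ *concentrated* if there is a polynomial $P$ such that, for all $n,a\ge1$, some set of at most $P(na)$ points has $\mathcal D_n$-measure at least $1-1/a$.

**Assumption A** *There are pseudorandom functions in $\mathrm{NC}^1$. That is, there are keyed functions $r:\{0,1\}^m\to\{0,1\}$, each having an $\{\wedge,\vee,\neg\}$-formula of depth $O(\log m)$, that polynomial-size oracle circuits distinguish from a uniformly random function only with negligible advantage.*

Assumption A holds if factoring Blum integers is hard [22]. For Blum moduli this is the weakest of the three assumptions in [8], since factoring solves the other two problems. Theorem 1 needs security only against uniform polynomial-time algorithms. Non-uniformity is used only in Theorem 2, where $\mathcal D$ need not be samplable. Pseudorandom functions with polynomial-size circuits exist if one-way functions do [14, 15].

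## 3 Clones

We write $\langle F\rangle$ for the clone generated by $F$, which is the set of functions computed by $F$-formulas. The complement of a point $x$ is $\bar x$, and $|x|$ is its number of ones. The dual of $f$ is $\mathrm{dual}(f)(x)=1-f(\bar x)$. Three operations play a special role:

$$\varphi_\wedge(x,y,z)=x\wedge(y\vee z),\qquad \varphi_\vee(x,y,z)=x\vee(y\wedge z),\qquad \mathrm{maj}(x,y,z).$$

We need the following part of Post's classification [24], which can also be read from [6, Table 1].

**Proposition 1** (Post) *For each $k\ge2$ the $k$-intersecting functions form a clone. If $F$ is not basic, then $C=\langle F\rangle$ or $C=\langle\mathrm{dual}(F)\rangle$ satisfies one of the following.*

1. *$C$ contains $\wedge$ and $\vee$.*
2. *$C$ contains every self-dual $f$ with $f(0,\dots,0)=0$.*
3. *$C=\langle\mathrm{maj}\rangle$, the clone of all monotone self-dual functions.*
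4. *For some $k\ge2$, all members of $C$ are $k$-intersecting, and $C$ contains all non-constant monotone $k$-intersecting functions.*
5. *All members of $C$ are $k$-intersecting for every $k$, and $\varphi_\wedge\in C$.*

In particular, every non-basic $F$ generates $\varphi_\wedge$, $\varphi_\vee$ or $\mathrm{maj}$.

For such an $F$, cases (a) and (b) of the introduction exclude each other. Indeed, suppose both hold. Since $\varphi_\vee=\mathrm{dual}(\varphi_\wedge)$ is not 2-intersecting, $F$ generates neither $\varphi_\wedge$ nor $\varphi_\vee$. So it generates $\mathrm{maj}$, which is self-dual and not 3-intersecting. Condition (1) then gives both $p<1/2$ and $1-p<1/2$.

## 4 The Classification Theorems

**Theorem 1** (Exact Error Theorem) *Let $F$ be a basis and $p$ a bias. If $F$ is basic, then $\mathrm{err}(F,p)=0$. Otherwise, under Assumption A,*

$$\mathrm{err}(F,p)=\begin{cases}p/2&\text{if $F$ is thin at $p$,}\\ (1-p)/2&\text{if $\mathrm{dual}(F)$ is thin at $1-p$,}\\ 1/2&\text{otherwise.}\end{cases}$$

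*For non-basic $F$, the same formula gives $\mathrm{err}_{\mathrm{SQ}}(F,p)$, with no assumption.*

**Theorem 2** (Dichotomy Under Every Distribution) *Under Assumption A, for every basis $F$ and every $\mathcal D$, the class $\mathrm{FOR}(F)$ is polynomially predictable with membership queries under $\mathcal D$ if and only if $F$ is basic or $\mathcal D$ is concentrated.*

The table below spells out Theorem 1. Here $\mathrm{th}^\ell_w$ is the function "at least $w$ of $\ell$". For the dual bases, replace $p$ by $1-p$.

| Case of Proposition 1 | Example | Optimal error |
|---|---|---|
| 1 and 2 | $\{\wedge,\vee\}$, $\{\mathrm{maj},\neg\}$ | $1/2$ |
| 3 | $\{\mathrm{maj}\}$ | $\min(p,1-p)/2$ if $p\ne1/2$; otherwise $1/2$ |
| 4, $k=2$ | $\{\varphi_\wedge,\mathrm{maj}\}$ | $p/2$ if $p<1/2$; otherwise $1/2$ |
| 4, $k\ge3$ | $\{\varphi_\wedge,\mathrm{th}^{k+1}_k\}$ | $p/2$ if $p\le1-1/k$; otherwise $1/2$ |
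| 5 | $\{\varphi_\wedge\}$ | $p/2$ |

Theorem 1 follows from the next two results, which are proved in Sections 4.2 and 4.3.

**Theorem 3** *Let $e$ be either $\mathrm{err}_{\mathrm{SQ}}(F,p)$ or, under Assumption A, $\mathrm{err}(F,p)$. Let $u,v\in\langle F\rangle$ have the same arity.*

(a) *If $\varphi_\wedge\in\langle F\rangle$, then $e\ge\frac12\mu_p(v=1)$.*

(b) *If $\mathrm{maj}\in\langle F\rangle$, then $e\ge\frac12\mu_p(u=0\text{ and }v=1)$.*

(c) *If $\mathrm{maj}\in\langle F\rangle$ and $p=1/2$, then $e\ge1/2$.*

**Theorem 4** *Fix $k,p$ satisfying (1), and fix $\varepsilon>0$. The $k$-intersecting functions of $n$ variables can be predicted under $\mu_p$ with error at most $p/2+\varepsilon$ in time polynomial in $n$, from random examples or from statistical queries.*

**Proof of Theorem 1.** The basic case is in [8]. For non-basic $F$, the upper bounds come from Theorem 4, from its dual, and from tossing a coin.

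Complementing points and labels exchanges $(F,p)$ with $(\mathrm{dual}(F),1-p)$. For the lower bounds we may therefore assume that $\langle F\rangle$ is in one of the cases of Proposition 1. In each case we show that $e\geq1/2$, or that $F$ is thin at $p$ and $e\ge p/2$. Theorem 3 is applied for each fixed $\ell$, and then $\ell$ tends to infinity.

*Case 1.* Apply (a) with $v$ the disjunction of $\ell$ variables. This gives $e\ge1/2$.

*Case 2.* If $p=1/2$, apply (c). Otherwise let $a$ be the majority of an odd number $\ell$ of variables. Let $b$ agree with $a$ on the two constant tuples and with $1-a$ elsewhere. Both functions belong to $\langle F\rangle$. With probability tending to 1, the pair $(a,b)$ equals $(0,1)$ if $p<1/2$, and $(1,0)$ if $p>1/2$. Applying (b) to $(a,b)$ or to $(b,a)$ gives $e\ge1/2$.

*Case 3.* If $p=1/2$, apply (c). Otherwise, by duality, assume $p<1/2$, so that $F$ is thin at $p$. Let $u$ be the majority of an odd number $\ell$ of variables, and let $v$ be one further variable. Then (b) gives $e\ge p/2$.

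*Case 4.* If $p>1-1/k$, let $v$ say that fewer than $\ell/k$ of its $\ell$ inputs are zero. This function is monotone, non-constant and $k$-intersecting, and $\mu_p(v=1)\to1$. So (a) gives $e\ge1/2$. If $(k,p)=(2,1/2)$, apply (c). In the remaining case $F$ is thin at $p$, and (a) with $v$ a variable gives $e\ge p/2$.

*Case 5.* Here $F$ is thin at every $p$, and (a) with $v$ a variable gives $e\ge p/2$. ∎

### 4.1 The Three Fundamental Functions in Logarithmic Depth

We keep track of depth, because a change of basis multiplies it only by a constant. A formula of logarithmic depth over a fixed basis has polynomial size. A *monotone formula* is one over $\{\wedge,\vee\}$, without constants. The first lemma records the substitutions of [8].

**Lemma 1** *Let $H$ have a monotone formula of depth $d$. In each of the following cases, the function $H^*(u,v,x)$ has an $F$-formula of depth $O(d+1)$.*

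- *$\varphi_\wedge\in\langle F\rangle$ and $H^*=v\wedge H(x)$.*
- *$\varphi_\vee\in\langle F\rangle$ and $H^*=u\vee H(x)$.*
- *$\mathrm{maj}\in\langle F\rangle$, and $H^*$ equals $u$ if $u=v$, equals $H(x)$ if $(u,v)=(0,1)$, and equals $1-H(\bar x)$ if $(u,v)=(1,0)$.*

*In every case $H^*(0,1,x)=H(x)$.*

**Proof.** In the first case, replace $a\wedge b$ by $\varphi_\wedge(a,b,b)$ and $a\vee b$ by $\varphi_\wedge(v,a,b)$, and conjoin the result with $v$. The second case is dual. In the third, replace $a\wedge b$ by $\mathrm{maj}(u,a,b)$ and $a\vee b$ by $\mathrm{maj}(v,a,b)$, and take the majority of the result with $u$ and $v$. Finally, replace each ternary gate by a fixed $F$-formula for it. ∎

For $\rho:\{0,1\}^m\to\{0,1\}$ and $0<w<m$, the *$w$-slice* of $\rho$ is the function equal to 0 when $|y|<w$, to $\rho(y)$ when $|y|=w$, and to 1 when $|y|>w$.

**Lemma 2** (Berkowitz [3]) *If $\rho$ has an $\{\wedge,\vee,\neg\}$-formula of depth $d$, then its $w$-slice has a monotone formula of depth $O(d+\log m)$.*

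**Proof.** Non-constant threshold functions have monotone formulas of logarithmic depth [1]. Push the negations to the leaves, and replace $\neg y_i$ by $\mathrm{th}^{m-1}_w$ applied to the other variables. The result $\rho'$ agrees with $\rho$ when $|y|=w$. The slice is $\mathrm{th}^m_{w+1}\vee(\mathrm{th}^m_w\wedge\rho')$. ∎

Under the uniform distribution every majority formula is balanced, so none can stand in for a constant. The next lemma avoids constants by probabilistic amplification in the style of Valiant [25].

**Lemma 3** *Let $m$ be even, and let $g$ be a self-dual $(m/2)$-slice with a monotone formula of depth $d$. Then $g$ has a $\{\mathrm{maj}\}$-formula of depth $O(d+\log m)$.*

**Proof.** By self-duality, the function $g^*(u,v,y)$ in the third case of Lemma 1 differs from $g(y)$ only if $u=v\ne g(y)$. For every $y$, at least half of the bits of $y$ equal $g(y)$. So for independent uniform indices $i,j$, we have $g^*(y_i,y_j,y)\neq g(y)$ with probability at most $1/4$.

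Place independent copies of this random formula at the leaves of a complete tree of $\mathrm{maj}$ gates of height $l$. For fixed $y$, the probability $\beta_l$ of a wrong output satisfies $\beta_{l+1}\le3\beta_l^2$. Hence $3\beta_l\le(3/4)^{2^l}$. For $l=\lceil\log_2 3m\rceil$ we get $\beta_l<2^{-m}$, so some choice of indices is correct for all $y$. ∎

### 4.2 Unpredictable Families

Let $m$ be large and even. Put $h=5\lceil\log_2m\rceil$ and $N=3^h=m^{O(1)}$. A *table* is a function $r:\{0,1\}^{2m}\to\{0,1\}$. We write its entries as $r(j,y)$, where the first $m$ bits encode an integer $j$.

For $1\le j\le N$, let $g_{r,j}$ be the $(m/2)$-slice whose value on the middle layer is $r(j,y)$ if $y_1=1$, and $1-r(j,\bar y)$ if $y_1=0$. This function is self-dual. Let $\mathrm{RM}_h$ be the complete tree of $\mathrm{maj}$ gates of height $h$, and put

$$G_r(y^1,\dots,y^N)=\mathrm{RM}_h\big(g_{r,1}(y^1),\dots,g_{r,N}(y^N)\big).$$

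If $r$ has a formula of depth $O(\log m)$, then by Lemmas 2 and 3, $G_r$ has both a monotone formula and a $\{\mathrm{maj}\}$-formula of depth $O(\log m)$.

For any family $(f_r)$ indexed by tables, write $f_{\rm av}(x)$ for the mean of $f_r(x)$ over a uniformly random table. The following is the expected bias calculation for recursive majority (cf. [23]).

**Lemma 4** *For uniform $Y$, we have $\mathbb E\min\{G_{\rm av}(Y),1-G_{\rm av}(Y)\}\ge\frac12-\frac1{2\sqrt m}$.*

**Proof.** Encode bits as $\pm1$. For each node of the tree, consider the mean of its value over $r$, as a function of $Y$. Let $s_l$ be the second moment of this function at height $l$. At a leaf the function is 0 on the middle layer and $\pm1$ elsewhere, and it has expectation zero. Hence $1-s_0=\binom m{m/2}2^{-m}\ge1/(m+1)$.

In this encoding, $\mathrm{maj}(a,b,c)=(a+b+c-abc)/2$. Different subtrees use disjoint parts of both $Y$ and $r$. So the expectations remain zero and $s_{l+1}=(3s_l+s_l^3)/4$. Therefore

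$$\frac{s_{l+1}}{1-s_{l+1}}=\frac{s_l}{1-s_l}\cdot\frac{3+s_l^2}{4+s_l+s_l^2}\le\frac34\cdot\frac{s_l}{1-s_l}.$$

Since $(3/4)^5<1/4$, we get $s_h\le m(3/4)^h\le1/m$. By Cauchy–Schwarz, $\mathbb E|2G_{\rm av}(Y)-1|\le m^{-1/2}$, which is the claim. ∎

**Lemma 5** *In each part of Theorem 3, let $\beta$ be the claimed lower bound. There are functions $f_r$ of $m^{O(1)}$ variables with the following properties, where $X\sim\mu_p$.*

1. *Given $x$, one can compute $f_r(x)$ in polynomial time by reading a set $A(x)$ of table entries. This set does not depend on $r$, and it consists of at most one entry $(j,y)$ for each $j\le N$.*
2. *Each entry lies in $A(X)$ with probability at most $2^{1-m}$.*
3. *$\mathbb E\min\{f_{\rm av}(X),1-f_{\rm av}(X)\}\ge\beta-o(1)$ as $m\to\infty$.*
4. *If $r$ has a formula of depth $O(\log m)$, then $f_r$ has an $F$-formula of size $m^{O(1)}$.*

**Proof.** To evaluate $G_r$ we read one entry for each block that lies in the middle layer. Suppose that the input bits are independent with any common bias $\pi$. Then a given entry is read with probability at most

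$$2\big(\pi(1-\pi)\big)^{m/2}\le2^{1-m}. \tag{2}$$

So $f_r=G_r$ works for part (c).

For (a) and (b), choose $c=O(\log m)$ with $\max(p,1-p)^c\le1/(m^2N)$. Let $\gamma:\{0,1\}^c\to\{0,1\}$ test whether its input, read as a binary number, reaches a threshold. Each point has measure at most $1/(m^2N)$. So in polynomial time we can find a threshold with $|\mu_p(\gamma=1)-1/2|\le1/(m^2N)$. The function $\gamma$ is monotone and non-constant, so it has a monotone formula of depth $O(c)$. Define

$$H_r(x)=G_r\big(\gamma(x^1),\dots,\gamma(x^{mN})\big).$$

Under $\mu_p$, the argument of $G_r$ is within total variation distance $1/m$ of uniform. By Lemma 4, $\mathbb E\min\{H_{\rm av},1-H_{\rm av}\}\ge1/2-o(1)$.

With fresh variables $z$, put

$$f_r(z,x)=H_r^*\big(u(z),v(z),x\big),$$

using the first case of Lemma 1 for (a) and the third for (b). Property 4 follows from that lemma. Depending only on $z$, an evaluation of $f_r$ needs $H_r(x)$, or $H_r(\bar x)$, or neither. Given $z$, the bits passed to $G_r$ are independent with a common bias. This gives property 1 and, by (2), property 2.

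Finally, $f_{\rm av}(z,x)=H_{\rm av}(x)$ on the event named in Theorem 3. That event has probability $2\beta$ and is independent of $x$. This gives property 3. ∎

**Proof of Theorem 3.** Run a predictor on the targets of Lemma 5, with the size bound from property 4. Let $Q=m^{O(1)}$ bound its running time or, in the statistical query model, its number of queries and their inverse tolerances.

*Membership queries.* Let $r$ first be uniformly random, and stop the predictor after $Q$ steps if necessary. Its examples and queries require reading at most $QN$ entries. Condition on its coins, its examples and these entries. The other entries remain independent and uniform.

By property 2, for the fresh point $X$, the set $A(X)$ avoids the entries already read, except with probability $QN2^{1-m}=o(1)$. When it avoids them, $f_r(X)$ equals 1 with conditional probability $f_{\rm av}(X)$, whatever the guess. By property 3, the error is at least $\beta-o(1)$.

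By property 1, the whole experiment, including checking the guess, runs in polynomial time with an oracle for $r$. So the error is also at least $\beta-o(1)$ when $r$ is pseudorandom. In that case every $f_r$ is a legal target, by property 4. Hence $\mathrm{err}(F,p)\ge\beta$.

*Statistical queries.* We use the usual second moment argument [5, 17]. For $j\le N$, let the functions $r(j,\cdot)$ be independent random affine functions over $\mathrm{GF}(2)$, and set the other entries to 0. Every such table has a formula of depth $O(\log m)$.

The values of a random affine function are uniform and pairwise independent. By property 1, $f_r(x)$ still has mean $f_{\rm av}(x)$. Moreover, $f_r(x)$ and $f_r(x')$ are independent whenever $A(x)\cap A(x')=\emptyset$. Thus, for any $\xi$ with values in $[-1,1]$ and independent $X,X'\sim\mu_p$,

$$\mathbb E_r\Big[\big(\mathbb E_X\,\xi(X)(f_r(X)-f_{\rm av}(X))\big)^2\Big]\le\Pr[A(X)\cap A(X')\ne\emptyset]\le N2^{1-m}. \tag{3}$$

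Consider the run in which each query $\psi$ is answered by $\mathbb E[\psi(X,0)+f_{\rm av}(X)\xi(X)]$, where $\xi=\psi(\cdot,1)-\psi(\cdot,0)$. This run does not depend on $r$. By property 3, its error averaged over $r$ is at least $\beta-o(1)$. By (3) and Chebyshev's inequality, all its answers are legal except with probability $Q^3N2^{1-m}=o(1)$.

Now take the oracle that gives these answers when they are legal, and exact answers otherwise. It forces error $\beta-o(1)$ on some target. Hence $\mathrm{err}_{\mathrm{SQ}}(F,p)\ge\beta$. ∎

### 4.3 Predicting Intersecting Functions

Let $\mu$ be a product distribution on $\{0,1\}^n$ with marginals $p_i\in(0,1)$. Put $\sigma_i=\sqrt{p_i(1-p_i)}$ and $\chi_S=\prod_{i\in S}(x_i-p_i)/\sigma_i$. The $\chi_S$ form an orthonormal basis, and we write $f=\sum_S\hat f(S)\chi_S$.

Let $D_if(x)=f(x^{i\to1})-f(x^{i\to0})$. Then

$$\sigma_iD_if=\sum_{S\ni i}\hat f(S)\chi_{S\setminus\{i\}},\qquad \sum_i\sigma_i^2\|D_if\|_2^2=\sum_S|S|\hat f(S)^2. \tag{4}$$

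For $0<\tau<1$, let $T_\tau f(x)$ be the mean of $f$ after each bit of $x$ is independently resampled with probability $1-\tau$. The operator $T_\tau$ multiplies $\hat f(S)$ by $\tau^{|S|}$. It preserves monotonicity and pointwise inequalities.

**Lemma 6** *Let $X^1,\dots,X^k$ be random points, each with distribution $\mu$, whose columns $(X^1_i,\dots,X^k_i)$, $1\le i\le n$, are independent. Suppose that any two bits in a column have correlation at most $\lambda<1$ in absolute value. Then, for all monotone $f_1,\dots,f_k:\{0,1\}^n\to[0,1]$,*

$$\Big|\mathbb E\prod_jf_j(X^j)-\mathbb E\prod_jT_\tau f_j(X^j)\Big|\le k^2\sqrt{\frac{1-\tau}{1-\lambda^2}}.$$

**Proof.** Let $\Phi(x)=\mathbb E\big[\prod_{j\ge2}f_j(X^j)\mid X^1=x\big]$. We first bound $\sum_S|S|\hat\Phi(S)^2$ independently of $n$.

Given $X^1=x$, the distribution of the columns other than $i$ does not depend on $x_i$. Fix those columns. By monotonicity, whatever column $i$ is, the product lies between its values for the all-zero and the all-one column. These two values differ by at most $\sum_{j\ge2}D_if_j(X^j)$. Hence

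$$|D_i\Phi(x)|\le\sum_{j\ge2}a_{ij}(x),\qquad\text{where } a_{ij}(x)=\mathbb E[D_if_j(X^j)\mid X^1=x]. \tag{5}$$

Fix $j\geq2$, and let $\lambda_l$ be the correlation of $X^1_l$ and $X^j_l$. Every mean-zero function of the bit $x_l$ is a multiple of $\chi_{\{l\}}$. Together with the independence of the columns, this gives

$$\mathbb E[\chi_S(X^j)\mid X^1]=\Big(\prod_{l\in S}\lambda_l\Big)\chi_S(X^1).$$

For $d\geq1$ we have $d\lambda^{2(d-1)}\le1+\lambda^2+\dots+\lambda^{2(d-1)}\le1/(1-\lambda^2)$. So by (4),

$$\sum_i\sigma_i^2\|a_{ij}\|_2^2\le\sum_{S\neq\emptyset}|S|\lambda^{2(|S|-1)}\hat f_j(S)^2\le\frac1{1-\lambda^2}.$$

By (4), (5) and Cauchy–Schwarz, it follows that $\sum_S|S|\hat\Phi(S)^2\le k^2/(1-\lambda^2)$.

Replacing $f_1$ by $T_\tau f_1$ changes the expectation of the product by

$$|\langle f_1-T_\tau f_1,\Phi\rangle|=|\langle f_1,\Phi-T_\tau\Phi\rangle|\le\|\Phi-T_\tau\Phi\|_2\le k\sqrt{\frac{1-\tau}{1-\lambda^2}},$$

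where the last step uses $(1-\tau^d)^2\le d(1-\tau)$. The function $T_\tau f_1$ is again monotone with values in $[0,1]$. We may therefore replace the other functions one at a time in the same way. ∎

The next lemma is Frankl's $k$-wise form [10] of Katona's circle argument [16]. In $\mathbb Z_R$, the *arc of length $L$ at $j$* is $\{j,\dots,j+L-1\}$.

**Lemma 7** *Let $1\le L<R\le kL$, and let $B\subseteq\mathbb Z_R$ have more than $R-L$ elements. Then some $K\subseteq B$ with $|K|\le k$ has arcs of length $L$ that cover $\mathbb Z_R$.*

**Proof.** Represent $\mathbb Z_R$ by $1,\dots,R$, and rotate so that $R\in B$. Fewer than $L$ elements are missing from $B$. So $B$ contains an entire residue class modulo $L$ of $\{1,\dots,R\}$, say $\{a,a+L,\dots,a+(b-1)L\}$ with $1\le a\le L$ and $a+bL>R$. Since $(b-1)L<R\le kL$, we have $b\le k$.

If $bL\ge R$, the arcs at these $b$ points cover $\mathbb Z_R$. Otherwise $b<k$. The $b$ arcs then cover $a,\dots,R$, and the arc at $R$ covers $1,\dots,a-1$. ∎

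We now prove the tail bound. The idea of placing the coordinates at random on a circle is taken from [9].

**Theorem 5** *Let $k,p$ satisfy (1), and let $0<\varepsilon<1$. There is $d=d(k,p,\varepsilon)$ such that, for every $n$, every product distribution with marginals in $(0,p]$, and every $k$-intersecting $f:\{0,1\}^n\to\{0,1\}$,*

$$\sum_{|S|>d}\hat f(S)^2\le\frac p4+\varepsilon.$$

**Proof.** Put $q=1-p\geq1/k$ and $\eta=\varepsilon/2$. Choose integers $R$ and $L$ as follows.

- If $q=1/k$, so that $k\ge3$, take $R=k$ and $L=1$.
- If $q>1/k$, take an odd $R$ with $1/R\le\min(\eta,q-1/k)$, and $L=\lfloor qR\rfloor$.

In both cases $1\le L<R\le kL$ and $q-\eta\le L/R\le q$. Also, $R$ is odd if $q=1/2$.

*The coupling.* Choose $\theta_1,\dots,\theta_n$ independently and uniformly in $\mathbb R/\mathbb Z$. For $j\in\mathbb Z_R$, let $Y^j_i=0$ if $\theta_i\in[j/R,\,j/R+q)$, and let $Y^j_i=1$ otherwise. Each of these bits has mean $p$.

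For $j\ne j'$ the two intervals are different. They are not complementary either, since that would require $q=1/2$ and $R$ even. So the correlations of $Y^j_i$ and $Y^{j'}_i$ are bounded in absolute value by some $\lambda<1$ that depends only on $R$ and $p$.

Obtain $X^j_i$ by multiplying $Y^j_i$ by an independent bit of mean $p_i/p$. This multiplies the correlations by $\frac{p_i(1-p)}{p(1-p_i)}\le1$. Each $X^j$ has distribution $\mu$, and any collection of them satisfies the hypotheses of Lemma 6.

*Smoothing.* Let $M$ be the indicator of the upward closure of $f^{-1}(1)$. It is monotone and $k$-intersecting, and $f\le M$.

Call $K\subseteq\mathbb Z_R$ a *cover* if $|K|\le k$ and its arcs of length $L$ cover $\mathbb Z_R$. Let $K$ be a cover. Since $L/R\le q$, every $\theta_i$ lies in the interval of some $j\in K$. So the points $X^j$, $j\in K$, have no common 1, and $\prod_{j\in K}M(X^j)=0$ always.

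Let $U=\{x:T_\tau M(x)>\eta\}$. By Markov's inequality and Lemma 6,

$$\Pr[X^j\in U\text{ for all }j\in K]\le\eta^{-k}k^2\sqrt{\frac{1-\tau}{1-\lambda^2}}.$$

Choose $\tau<1$, depending only on $k,p,\varepsilon$, so that the right side is at most $2^{-R}\eta$. Then $B=\{j:X^j\in U\}$ contains a cover with probability at most $\eta$. When it contains none, $|B|\le R-L$ by Lemma 7. Hence

$$\mu(U)=\frac{\mathbb E|B|}R\le\frac{R-L}R+\eta\le p+2\eta.$$

*The tail.* Let $g=T_\tau f$. Outside $U$ we have $0\le g\le T_\tau M\le\eta$, and everywhere $g(1-g)\le1/4$. So

$$\mathbb E[g(1-g)]\le\frac{\mu(U)}4+\eta\le\frac p4+\frac{3\varepsilon}4.$$

On the other hand, $\mathbb Eg=\mathbb Ef=\sum_S\hat f(S)^2\leq1$. Therefore

$$\mathbb E[g(1-g)]=\sum_S(1-\tau^{2|S|})\hat f(S)^2\ge\sum_{|S|>d}\hat f(S)^2-\tau^{2d}.$$

It remains to choose $d$ with $\tau^{2d}\le\varepsilon/4$. ∎

**Proof of Theorem 4.** We use the low-degree algorithm [20] with the randomized rounding of [5]. We may assume $\varepsilon<1$. Take $d=d(k,p,\varepsilon/4)$. Estimate the at most $(n+1)^d$ coefficients $\hat f(S)$ with $|S|\le d$, so that the expected sum of squared errors is at most $\varepsilon/4$.

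Since $f\chi_S$ has variance at most 1, empirical means over $\lceil4(n+1)^d/\varepsilon\rceil$ examples suffice. Since $\chi_S$ is bounded in terms of $p$ and $d$, statistical queries of inverse polynomial tolerance also suffice.

Let $g$ be the polynomial with the estimated coefficients. By Theorem 5, the expectation of $\|f-g\|_2^2$ is at most $p/4+\varepsilon/2$. At the point $x$, guess 1 with probability $g(x)^2/\big(g(x)^2+(1-g(x))^2\big)$. The guess is wrong with probability

$$\frac{(f(x)-g(x))^2}{g(x)^2+(1-g(x))^2}\le2(f(x)-g(x))^2.$$

So the error is at most $p/2+\varepsilon$. ∎

### 4.4 Arbitrary Distributions

**Proof of Theorem 2.** Basic bases are predictable under every distribution [8].

Suppose that $\mathcal D$ is concentrated, and let $S$ be a set of at most $P(2na)$ points with measure at least $1-1/(2a)$. Memorize $K$ examples. The fresh point is not among them with probability at most

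$$\frac1{2a}+\sum_{x\in S}\mathcal D_n(x)(1-\mathcal D_n(x))^K\le\frac1{2a}+\frac{|S|}K.$$

This is at most $1/a$ once $K\geq2aP(2na)$.

Now suppose that $F$ is not basic, that $\mathcal D$ is not concentrated, and that a polynomial predictor exists. Given $n$ and $a$, put $m=na$. A *cell* is a set

$$\{x\in\{0,1\}^n:|x|=w,\ x_i=0,\ x_j=1\},\qquad 0<w<n,\quad i\ne j.$$

There are fewer than $n^3$ cells, and they cover all points except the two constant tuples.

Given a cell and $r:\{0,1\}^m\to\{0,1\}$, let $H_r$ be the $w$-slice of $x\mapsto r(x0^{m-n})$. One of the cases of Lemma 1 applies to $F$, and we put $f_r(x)=H_r^*(x_i,x_j,x)$. On the cell, $f_r(x)=r(x0^{m-n})$. Every value of $f_r$ can be computed by reading at most one entry of $r$. If $r$ is as in Assumption A, then Lemmas 1 and 2 give $f_r$ an $F$-formula of size $m^{O(1)}$. The predictor therefore reaches error $1/(4m^3)$ on these targets in time $Q(m)$, for some polynomial $Q$.

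Since $\mathcal D$ is not concentrated, there are infinitely many pairs $(n,a)$ for which no set of at most $m^3Q(m)+2$ points has measure at least $1-1/a$. (Finitely many such pairs could be absorbed by adding a constant to the polynomial.)

For each such pair, some cell keeps measure at least $1/(an^3)\ge1/m^3$ after the removal of any $Q(m)$ points. Otherwise, the removed sets for all cells, together with the two constant tuples, would form a set of the excluded kind.

Use this cell, take $r$ uniformly random, and run the predictor for at most $Q(m)$ steps. With probability at least $1/m^3$, the fresh point lies in the cell and its entry has not been read. Its label is then a fair coin, so the error is at least $1/(2m^3)$.

Testing whether the predictor errs thus distinguishes random from pseudorandom $r$ with advantage at least $1/(4m^3)$. By averaging, we can fix the coins and the samples from $\mathcal D_n$ without losing this advantage. This gives polynomial-size distinguishers for infinitely many $m$, contradicting Assumption A. ∎

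**Remark.** All the constructions above turn polynomial-size circuits for $r$ into polynomial-size $F$-circuits for $f_r$, and the upper bounds do not depend on how the target is represented. So Theorems 1 and 2 also hold for $\mathrm{CIR}(F)$, with Assumption A weakened to the existence of one-way functions secure against the same class of adversaries.
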